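# Short Convergence Proofs for Static and Dynamic Load Balancing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the scheduling of divisible jobs held by selfish players, we revisit the static and dynamic load balancing games of Fardno and Etesami. We derive both of their convergence-time theorems, in a few lines each, from one fact: a best response uses only servers whose resulting normalized load is minimal. First, we show that in the static game the set of these servers never shrinks. Hence one best response per player, in any order and from any initial profile, produces a pure Nash equilibrium (NE). We then consider the dynamic game, in which one job arrives per step and every job length is less than the total service rate. Here the largest normalized load drops by at least a fixed amount per step until it vanishes. This yields the original convergence theorem with a bound that no longer involves the total initial load. The same fact also gives the exact worst-case time to empty the servers and a tight bound on the price of anarchy of the static game.

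## 1 Introduction

When selfish players split their jobs among servers of different speeds, a basic question is how quickly their uncoordinated decisions balance the system. Fardno and Etesami [1] answer it for two models. In their static game, $n$ players take turns reallocating one job each, and a single round of best responses reaches a pure NE if every player initially uses every server. In their dynamic game, one job arrives per step and unfinished work stays in the queues. Their main theorem for this game assumes that every job length is less than the total service rate $\sum_j\mu_j$. It states that best responses empty all queues after

$$
O\left(\max_j\Big\lceil \frac{s_j^0}{\mu_j}\Big\rceil\,\frac{\sum_j\mu_j+\sum_j s_j^0}{\sum_j\mu_j-\lambda_{\max}}\right) \tag{1}
$$

steps, where the $s_j^0$ are the initial loads and $\lambda_{\max}$ is the largest job length. From then on the players follow a pure NE of the static game with zero initial loads.

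This paper gives shorter, self-contained proofs of both theorems. Neither proof sorts the servers or uses a general formula for the best response.

### 1.1 Related Work

The only earlier proofs of these theorems that we know of are those in [1]. Both start from a closed-form best response, obtained from the KKT conditions in the manner of Grosu and Chronopoulos [2]. For the static game, [1, Appendix A.1] shows by a case analysis of threshold inequalities that the supports of successive best responses are nested. For the dynamic game, [1, Section 4] proves another nesting property and bounds the time until all servers are in use. It then bounds the backlog at that time and analyzes a second phase in which the backlog drains. Our static proof keeps the idea of a growing set of servers, but obtains it from conservation of load. Our dynamic proof needs neither nesting nor phases.

The tools we use are classical. Lemma 1 is the usual water-filling, or equal marginal cost, condition; see [3, Lemma 3] for its form in splittable routing. For indivisible jobs on identical machines, monotonicity of the minimum load is used to show that, under a suitable update order, each job moves at most once [4, 5]. Fotakis [6] proves $n$-step convergence for symmetric congestion games on extension-parallel networks. Our static argument is a fractional relative of these results.

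The dynamic proof bounds the least load by the average load, as in Graham's analysis of list scheduling [7]. The exact emptying time is the maximum of an individual bound and an aggregate bound, like McNaughton's formula for the preemptive makespan [8]. For the price of anarchy we compare the social cost with a potential, as in [9]. More recently, Banerjee, Deo-Campo Vuong and Kleinberg [10] proved minimax optimality of water-filling in an online allocation model where loads accumulate without being served. None of these results is assumed below.

### 1.2 Contributions

- **Static game.** We prove convergence in one round, without the assumption on the initial profile made in [1] (Theorem 2).
- **Dynamic game.** Under the stability assumption of [1], we prove the convergence theorem from a single drift inequality. Our bound implies (1) (Theorem 4).
- **Refinements.** We bound the static price of anarchy by $2-1/n$ (Proposition 3). Under the stability assumption, we also find the exact worst-case emptying time (Proposition 5). The two convergence proofs do not use these refinements.

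### 1.3 Organization and Notations

Section 2 recalls the two games, and Sections 3 and 4 contain the complete convergence proofs. Section 5 compares the bounds on an example, and Section 6 concludes. The refinements are proved in the Appendix. We write $[m]=\{1,\dots,m\}$ and $u^+=\max\{u,0\}$, and use the following symbols.

| Notation | Meaning |
|---|---|
| $n$, $m$ | numbers of players and servers |
| $\lambda_i>0$, $\lambda_{\max}$ | job length of player $i$, and $\max_i\lambda_i$ |
| $\mu_j>0$, $M$ | rate of server $j$, and $\sum_j\mu_j$ |
| $\delta$ | spare capacity $M-\lambda_{\max}$ |
| $s^t\in\mathbb R^m_{\ge0}$ | vector of server loads at time $t$ |
| $H(s)$ | largest normalized load $\max_j s_j/\mu_j$ |
| $W(s)$ | total load $\sum_j s_j$ |

## 2 Problem Formulation

The two games of [1] share one cost function. A *split* of $\lambda>0$ is a vector $x\in\mathbb R^m_{\ge0}$ with $\sum_jx_j=\lambda$. The cost of placing $x$ on top of background loads $b\in\mathbb R^m_{\ge 0}$ is

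$$
f_b(x)=\sum_{j=1}^m x_j\Big(\frac{x_j}{2\mu_j}+\frac{b_j}{\mu_j}\Big).
$$

An action of player $i$ is a probability vector $a_i=(a_{i1},\dots,a_{im})$, which determines the split $\lambda_ia_i$.

### 2.1 Static Load Balancing Game

Given initial loads $s^0$ and a profile $a=(a_1,\dots,a_n)$, player $i$ pays

$$
D_i(a)=f_b(\lambda_ia_i),\qquad\text{where } b=s^0+\sum_{k\ne i}\lambda_ka_k .
$$

A *best response* minimizes $D_i$ over $a_i$ with the other actions fixed. One exists by compactness. A *pure NE* is a profile in which every action is a best response.

### 2.2 Dynamic Load Balancing Game

At each time $t=0,1,2,\dots$, one player $i$ receives a job of length $\lambda_i$. The sequence of these players is arbitrary. The player observes $s^t$, chooses an action $a_i^t$, and pays $f_{s^t}(\lambda_ia_i^t)$. The loads then become

$$
s_j^{t+1}=\big(s_j^t+\lambda_ia_{ij}^t-\mu_j\big)^+,\qquad j\in[m]. \tag{2}
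$$

Under *best-response dynamics*, which is Algorithm 1 of [1], each $a_i^t$ minimizes this instantaneous cost. For the dynamic game only, we adopt the stability assumption of [1].

**Assumption 1.** $\lambda_{\max}<M$, that is, $\delta>0$.

## 3 Theoretical Results for the Static Game

We begin with the only property of best responses needed in either game.

**Lemma 1.** *Let $x$ be a split of $\lambda$, and put $L_j=(b_j+x_j)/\mu_j$ and $\ell=\min_jL_j$. Then $x$ minimizes $f_b$ over the splits of $\lambda$ if and only if $L_j=\ell$ whenever $x_j>0$.*

*Proof.* We have $\partial f_b/\partial x_j=L_j$. If $x_j>0$ and $L_k<L_j$, then moving a small amount from $j$ to $k$ lowers the cost. Conversely, if the condition holds, convexity gives, for every split $z$ of $\lambda$,

$$
f_b(z)-f_b(x)\ge\sum_jL_jz_j-\sum_jL_jx_j\ge \ell\lambda-\ell\lambda=0. \qquad\blacksquare
$$

For a profile $a$, define the normalized loads and the set of least loaded servers by

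$$
L_j(a)=\frac{s_j^0+\sum_i\lambda_ia_{ij}}{\mu_j},\qquad S(a)=\operatorname*{arg\,min}_{j\in[m]}L_j(a).
$$

By Lemma 1, a player is best responding at $a$ exactly when all the servers it uses lie in $S(a)$.

**Theorem 2.** *In the static game, start from any profile and let the players best respond one at a time, in any order. Once every player has updated at least once, the profile is a pure NE. In particular, one round of $n$ updates suffices.*

*Proof.* Let one best response change $a$ into $a'$. We claim that $S(a)\subseteq S(a')$. The updating player places nothing outside $S(a')$, so

$$
L_k(a')\le L_k(a)\qquad\text{for all } k\notin S(a').
$$

If some server $j$ were in $S(a)\setminus S(a')$, we would also have

$$
L_k(a')<L_j(a')\le L_j(a)\le L_k(a)\qquad\text{for all } k\in S(a').
$$

Since $S(a')$ is nonempty, the total load $\sum_k\mu_kL_k$ would strictly decrease. But this total is the same at every profile, which proves the claim.

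Just after its update, a player uses only servers in $S$. Since $S$ never shrinks, that player is best responding at all later times. $\blacksquare$

Lemma 1 also controls the price of anarchy (PoA), the largest ratio of the social cost $\sum_iD_i$ at a pure NE to the minimum social cost. The upper bound given in [1] depends on the parameters and is always at least $3$.

**Proposition 3.** *Every static game with $n$ players has $\mathrm{PoA}\le 2-1/n$. For each $n$, some instance attains this value.*

The proof is in Appendix A.1.

## 4 Theoretical Results for the Dynamic Game

We now prove the main theorem by following the largest normalized load.

**Theorem 4.** *Suppose that Assumption 1 holds and the players follow best-response dynamics. Let*

$$
T=\left\lceil \max_j\frac{s_j^0}{\mu_j}\cdot\frac{M}{M-\lambda_{\max}}\right\rceil .
$$

*For every arrival sequence and every $t\ge T$, we have $s^t=0$, and the player $i$ who acts at time $t$ chooses $a_{ij}^t=\mu_j/M$ for all $j$. These proportional actions form a pure NE of the static game with zero initial loads.*

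*Proof.* Let player $i$ act at time $t$, and put $L_j=(s_j^t+\lambda_ia_{ij}^t)/\mu_j$. The minimum $\ell$ of the $L_j$ is at most their average with weights $\mu_j/M$, so

$$
\ell\le\frac{W(s^t)+\lambda_i}{M}\le H(s^t)+\frac{\lambda_i}{M}. \tag{3}
$$

A server that receives work has $L_j=\ell$ by Lemma 1. Any other server has $L_j=s_j^t/\mu_j\le H(s^t)$. Therefore

$$
L_j\le H(s^t)+\frac{\lambda_i}{M}\qquad\text{for all } j. \tag{4}
$$

By (2), $s_j^{t+1}/\mu_j=(L_j-1)^+$. Since $\lambda_i\le M-\delta$, we obtain

$$
H(s^{t+1})\le\Big(H(s^t)-\frac{\delta}{M}\Big)^+ .
$$

Hence $s^t=0$ for all $t\ge\lceil H(s^0)M/\delta\rceil=T$.

When $s^t=0$, inequality (4) reads $a_{ij}^t\le\mu_j/M$. Both sides sum to one over $j$, so equality holds for every $j$. Finally, if all players use this action in the static game with zero initial loads, then all normalized loads are equal. The profile is therefore a pure NE by Lemma 1. $\blacksquare$

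**Remark 1.** Theorem 4 contains the dynamic convergence theorem of [1]. Let $B$ be the expression inside the $O(\cdot)$ in (1). If $s^0=0$, then $T=B=0$. Otherwise $B\ge1$, and $T\le\lceil B\rceil\le2B$. The proportional profile is also the limit identified in [1].

**Remark 2.** As observed in [1], the best-response policies also form an NE for the long-run average cost, with the arrival sequence fixed. Indeed, in any state $s$ and with any split $x$, a job of player $i$ costs $f_s(x)\ge f_0(x)\ge\lambda_i^2/(2M)$, because the proportional split minimizes $f_0$. By Theorem 4, best responses attain this lower bound at all but finitely many steps. No deviation can therefore lower the average.

Tracking the total load together with $H$ gives the exact worst case.

**Proposition 5.** *Suppose that Assumption 1 holds, and let*

$$
T^*=\left\lceil\max\Big\{\max_j\frac{s_j^0}{\mu_j},\ \frac{\sum_js_j^0}{M-\lambda_{\max}}\Big\}\right\rceil .
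$$

*Under best-response dynamics, $s^t=0$ for every arrival sequence and every $t\ge T^*$. If every arriving job has length $\lambda_{\max}$, then no scheduling policy achieves $s^t=0$ at a time $t<T^*$.*

The proof is in Appendix A.2.

## 5 Numerical Example

Setting 1 of [1] has $\lambda_{\max}=1.5$ and

$$
\mu=(1.4,\,1.4,\,1.2,\,0.5,\,0.4,\,0.3,\,0.2,\,0.1),\qquad s^0=(10,10,1,10,20,20,10,1).
$$

Thus $M=5.5$, $\delta=4$, $H(s^0)=200/3$ and $W(s^0)=82$. The explicit estimate inside the proof in [1], which is sharper than (1), equals $(\lceil H(s^0)\rceil M+W(s^0))/\delta$ and rounds up to $113$ steps. Theorem 4 gives $T=92$, and Proposition 5 gives $T^*=67$. The sixth server needs $67$ steps for its initial load alone. So in this instance the system first becomes empty at time $67$, whatever the arrival sequence.

## 6 Conclusions

Both convergence-time theorems of [1] follow from the fact that a best response uses only servers that end up least loaded. In the static game, conservation of load prevents the set of these servers from shrinking. In the stable dynamic game, comparing the least load with the average forces the largest normalized load down to zero. Both arguments use sequential updates and deterministic service rates. The simultaneous and stochastic variants proposed in [1] are not addressed here.

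## Appendix A: Proofs of the Refinements

### A.1 Proof of Proposition 3

For a profile $a$, put $x_{ij}=\lambda_ia_{ij}$ and $X_j=\sum_ix_{ij}$. Then $X=X(a)$ is a split of $\sum_i\lambda_i$, and the social cost is

$$
SC(a)=\sum_j\frac1{\mu_j}\Big(s_j^0X_j+X_j^2-\frac12\sum_ix_{ij}^2\Big).
$$

Since $X_j^2/n\le\sum_ix_{ij}^2\le X_j^2$ and $s_j^0X_j\ge0$, we have

$$
f_{s^0}(X(a))\le SC(a)\le\Big(2-\frac1n\Big)f_{s^0}(X(a)).
$$

If $a$ is a pure NE, then $X(a)$ is supported on $S(a)$. By Lemma 1, it minimizes $f_{s^0}$ over the splits of $\sum_i\lambda_i$. Hence, for every profile $a^*$,

$$
SC(a)\le\Big(2-\frac1n\Big)f_{s^0}(X(a^*))\le\Big(2-\frac1n\Big)SC(a^*).
$$

For tightness, take $m=n$, $s^0=0$, and all lengths and rates equal to one. The profile $a_{ij}=1/n$ is a pure NE with social cost $n-1/2$. Giving each player its own server has social cost $n/2$. $\blacksquare$

### A.2 Proof of Proposition 5

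Let $V(s)=\max\{H(s),W(s)/\delta\}$, so that $T^*=\lceil V(s^0)\rceil$. For the upper bound it suffices to show that $V(s^{t+1})\le (V(s^t)-1)^+$. Put $v=\max\{V(s^t),1\}$, so that the right side equals $v-1$. Let $i$, $L_j$ and $\ell$ be as in the proof of Theorem 4.

By the first inequality in (3) and $v\ge1$,

$$
\ell\le\frac{v\delta+\lambda_{\max}}{M}\le v.
$$

Each $L_j$ equals $\ell$ or $s_j^t/\mu_j$, so $L_j\le v$. Thus $H(s^{t+1})\le v-1$. For the total load there are two cases.

- If $\ell\ge1$, no term in (2) is truncated. Hence $W(s^{t+1})=W(s^t)+\lambda_i-M\le(v-1)\delta$.
- If $\ell<1$, every server that receives work becomes empty. Every other server has $s_j^{t+1}=(s_j^t-\mu_j)^+\le(1-1/v)s_j^t$, because $\mu_j\ge s_j^t/v$. Hence $W(s^{t+1})\le(1-1/v)W(s^t)\le(v-1)\delta$.

This proves the upper bound.

For the lower bound, (2) gives $s_j^t\ge s_j^0-t\mu_j$ under any policy. If all jobs have length $\lambda_{\max}$, it also gives $W(s^t)\ge W(s^0)-t\delta$. So $s^t=0$ forces $t\ge V(s^0)$, and therefore $t\ge T^*$. $\blacksquare$
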